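# A Short Proof of the Approximation Bound for Deep Uncoupled Discrete Hashing via One Identity

Claude

*Autonomous unpublished manuscript*

Deep Uncoupled Discrete Hashing (DUDH) replaces a binary least-squares objective $J_2$ by an $L_1$ objective $J_1$. Wu, Dai, Li, and Wang proved that the respective minimizers satisfy $J_2(W_1^*)\le 2cJ_2(W_2^*)+(\frac12c+8c^2)\lambda mt$, using a third objective and a chain of four comparisons. In this article, we obtain the same bound, with the same constants and no added hypothesis, by making two substitutions in one scalar identity. We also give a geometric proof for consistent labels, that is, when each query has the same similarity labels as the corresponding database row, as it does under the sampling scheme of DUDH. In that case, a single triangle inequality gives the stronger bound $J_2(W_1^*)\le 2J_2(W_2^*)$, and the factor 2 is attained.

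CCS Concepts: • **Information systems** → **Image search**; • **Theory of computation** → Approximation algorithms analysis

Additional Key Words and Phrases: Discrete hashing, approximation bound, weighted median

## 1 INTRODUCTION

Supervised hashing represents images by short sign vectors whose inner products should reproduce given similarity labels. Fitting these vectors in squared error is a binary quadratic problem, so some methods minimize an absolute error instead. One then needs to know how much this replacement can cost.

**Deep Uncoupled Discrete Hashing (DUDH)** [6] makes such a replacement when it updates the codes of its similarity-transfer set, and Theorem 3.1 of [6] bounds the cost. The difficulty is cancellation. A database residual $a$ and a query residual $b$ contribute $a^2+\lambda b^2$ to the true objective but $|a+\lambda b|$ to the surrogate, and the latter can vanish while the former is large. The original proof separates the two residuals by means of a third objective, which it compares with each of the other two in both directions.

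In this article, we show that the residuals need not be separated. Our contributions are these:

- We prove the theorem in full, for arbitrary label matrices, from one scalar identity. The proof needs no third objective and no partition of the residuals by size.
- For consistent labels, we give an independent proof that reads the residuals as distances. It replaces the factor $2c$ by the optimal constant 2 and removes the additive term.

Section 2 reviews earlier work, Section 3 states the results and compares the proofs, Section 4 gives examples, and Section 5 concludes. The two proofs are in the appendix. Neither relies on a cited result.

## 2 RELATED WORKS

The relevant literature falls into two groups: $L_1$ surrogates in hashing, and approximation guarantees for medians.

In hashing, replacing a Frobenius loss by an $L_1$ loss goes back at least to **Column Sampling Based Discrete Supervised Hashing (COSDISH)** [5], which proves an approximation factor proportional to the code length. Wu et al. [6] treat a loss with two residuals, one of them real-valued. Theirs is the closest work, and it contains the only earlier proof of their theorem that we know. Our first proof keeps three elementary facts from it: the residuals are bounded by $2c$, the database residuals are integers, and $u^2-u\ge-\frac14$. What differs is the identity, which compares the two objectives directly.

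In facility location, medians are known to approximate least-squares optima. Feldman and Wilf [2] study the sum of squared distances on lines and trees. Feigenbaum, Sethuraman, and Ye [1] prove that on the line the median has ratio $2^{1-1/p}$ for the $L_p$ norm of the distances, which gives the factor 2 for the sum of squares. Gravin and Jia [3] and Hastings [4] analyze coordinate-wise medians in higher dimensions. We claim no novelty for this behavior of medians. Our second proof shows that the DUDH update with consistent labels is an instance of it, and derives the required inequality directly.

## 3 THE APPROXIMATION BOUND

### 3.1 Problem Definition

Let $c,t,m,n$ be positive integers with $m\le n$, and let $\lambda\ge0$ be the weight of the query loss. Table 1 lists the matrices, of which only $W$ varies. A bar denotes padding with zero rows to a total of $n$ rows. The norm $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $\operatorname{sign}(0)=+1$.

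Table 1. Notation

| Symbol | Meaning |
|---|---|
| $V\in\{-1,+1\}^{n\times c}$ | database codes, with rows $v_i$ |
| $P\in[-1,+1]^{m\times c}$ | relaxed query codes, with rows $p_i$ |
| $W\in\{-1,+1\}^{t\times c}$ | similarity-transfer codes, with rows $w_j$ |
| $\widetilde S\in\{-1,+1\}^{n\times t}$ | labels of database–transfer pairs |
| $\widehat S\in\{-1,+1\}^{m\times t}$ | labels of query–transfer pairs |

Define the $n\times t$ residual matrices

$$A=VW^T-c\widetilde S,\qquad B=\overline PW^T-c\overline{\widehat S}.$$

The objectives in Equations (14) and (13) of [6] are, respectively,

$$J_1(W)=\|A+\lambda B\|_1,\qquad J_2(W)=\|A\|_F^2+\lambda\|B\|_F^2. \tag{1}$$

Throughout, $W_1^*$ and $W_2^*$ are arbitrary minimizers of $J_1$ and $J_2$ over $\{-1,+1\}^{t\times c}$.

### 3.2 Arbitrary Labels

The idea is to subtract a multiple $x(a+\lambda b)$ from $a^2+\lambda b^2$. Taking $x=a$ leaves a remainder that is bounded above, and taking $x=\pm1$ leaves one that is bounded below. These two choices give the main theorem of [6].

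**Theorem 3.1 (Wu et al. [6]).** *In the setting of Section 3.1,*

$$J_2(W_1^*)\le 2cJ_2(W_2^*)+\left(\tfrac12c+8c^2\right)\lambda mt.$$

Appendix A gives the proof.

### 3.3 Consistent Labels

Call the labels *consistent* if $\widehat S_{ij}=\widetilde S_{ij}$ for all $i\le m$ and $j\le t$. This holds when the queries are the first $m$ database images, which is the indexing of [6, Section 3.4]. Cancellation is then impossible, and each row of $W_1^*$ minimizes a weighted sum of distances, as a median does.

**Theorem 3.2.** *If the labels are consistent, then $J_2(W_1^*)\le 2J_2(W_2^*)$.*

Appendix B gives the proof. Since $c\ge1$, this is also a second proof of Theorem 3.1 for consistent labels.

### 3.4 Analysis of the Proofs

The argument of [6] occupies its Equations (16)–(32). It introduces $J_3=\|A\|_1+\lambda\|B\|_1$ and uses the four comparisons

$$J_2\le2cJ_3,\qquad J_3\le J_1+4c\lambda mt,\qquad J_1\le J_3,\qquad J_3\le J_2+\tfrac14\lambda mt.$$

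These come from a rescaling, a reverse triangle inequality, a triangle inequality, and a partition of the query residuals into small and large ones. Appendix A replaces all four by two instances of Equation (4). Appendix B also dispenses with integrality and with the quadratic estimate that produces the constant $\frac14$.

## 4 EXAMPLES

This section shows the limits of the two theorems. It is not needed for their proofs.

### 4.1 The Additive Term

Take $n=m=t=\lambda=1$, $V=-P=(1,\dots,1)$, $\widetilde S=1$, and $\widehat S=-1$. Then $B=-A$, so every $W$ minimizes $J_1$. However, $J_2(V)=0$ and $J_2(-V)=8c^2$. Hence the coefficient of $\lambda mt$ in Theorem 3.1 cannot in general be lowered below $8c^2$, and Theorem 3.2 fails without its hypothesis.

### 4.2 The Factor 2

Take $n=m=c=2$, $t=1$, and all labels $+1$, and let $V=P$ have rows $(1,1)$ and $(-1,-1)$. Then $J_1=4(1+\lambda)$ for every $W$. The minimizer $(1,1)$ has $J_2=16(1+\lambda)$, whereas $(1,-1)$ has $J_2=8(1+\lambda)$. So the factor in Theorem 3.2 is attained.

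### 4.3 The Closed-Form Update

Both theorems, like the statement in [6], concern an exact minimizer of $J_1$. For consistent labels, $A_{ij}$ and $B_{ij}$ are nonnegative multiples of $-\widetilde S_{ij}$, so

$$J_1(W)=c(n+\lambda m)t-\operatorname{tr}\big(W^T(\widetilde S^TV+\lambda\widehat S^TP)\big).$$

An exact minimizer in that case is therefore

$$W=\operatorname{sign}\big(\widetilde S^TV+\lambda\widehat S^TP\big). \tag{2}$$

Equation (15) of [6] instead reads

$$W=\operatorname{sign}\big((\widetilde S+\lambda\overline{\widehat S})^T(V+\lambda\overline P)\big). \tag{3}$$

This gives the first $m$ rows an extra factor $1+\lambda$, and it need not minimize $J_1$. For example, take $c=t=m=1$, $n=36$, $\lambda=5$, all labels $+1$, $p_1=v_1=1$, and $v_i=-1$ for $i>1$. Equation (2) returns $-1$, with $J_1=12$ and $J_2=24$. Equation (3) returns $+1$, with $J_1=70$ and $J_2=140$, while the right side of Theorem 3.1 is $90.5$. Thus, for consistent labels, the guarantees apply to Equation (2) but not in general to Equation (3).

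## 5 CONCLUSIONS

The approximation theorem for DUDH follows, with its original constants, from one identity used twice. For consistent labels, the surrogate is a median problem, and the triangle inequality gives the optimal factor 2 with no additive error.

## APPENDIX

## A PROOF OF THEOREM 3.1

Fix $W$, and let $a=A_{ij}$ and $b=B_{ij}$. By definition, $a$ is an integer, $|a|,|b|\le2c$, and $b=0$ outside the $mt$ positions with $i\le m$. For every real $x$,

$$a^2+\lambda b^2=x(a+\lambda b)+a(a-x)+\lambda b(b-x). \tag{4}$$

- **Take $x=a$.** On the right, the first term is at most $2c|a+\lambda b|$, the second is zero, and the third is at most $\lambda\cdot2c\cdot4c=8c^2\lambda$.
- **Take $x=\operatorname{sign}(a+\lambda b)$.** The first term equals $|a+\lambda b|$. The second is a product of consecutive integers, so it is nonnegative. The third equals $\lambda(b-\frac x2)^2-\frac\lambda4\ge-\frac\lambda4$.

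Sum over all positions. Since the third term vanishes for $i>m$, every $W$ satisfies

$$J_1(W)-\tfrac14\lambda mt\;\le\;J_2(W)\;\le\;2cJ_1(W)+8c^2\lambda mt. \tag{5}$$

As $J_1(W_1^*)\le J_1(W_2^*)$, we conclude that

$$J_2(W_1^*)\le2cJ_1(W_2^*)+8c^2\lambda mt\le2cJ_2(W_2^*)+\left(\tfrac12c+8c^2\right)\lambda mt.\qquad\square$$

## B PROOF OF THEOREM 3.2

For $u\in[-1,1]^c$, $s\in\{-1,+1\}$, and $w\in\{-1,+1\}^c$, we have $|w_k-su_k|=1-su_kw_k$ in each coordinate. Hence

$$uw^T-cs=-s\|w-su\|_1. \tag{6}$$

By consistency, $A_{ij}$ and $B_{ij}$ are thus nonnegative multiples of the same sign, so $|A_{ij}+\lambda B_{ij}|=|A_{ij}|+\lambda|B_{ij}|$. Let $Z_j$ be the list of the $n$ points $\widetilde S_{ij}v_i$, each of weight 1, and the $m$ points $\widehat S_{ij}p_i$, each of weight $\lambda$. Writing $\omega_z$ for the weight of $z$, we get

$$J_q(W)=\sum_{j=1}^t\sum_{z\in Z_j}\omega_z\|w_j-z\|_1^q\qquad(q=1,2). \tag{7}$$

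Fix $j$, and let $w$ and $w'$ be the $j$th rows of $W_1^*$ and $W_2^*$. Put $x_z=\|w-z\|_1$, $y_z=\|w'-z\|_1$, and $d=\|w-w'\|_1$. The rows in Equation (7) are optimized independently, so $\sum_z\omega_zx_z\le\sum_z\omega_zy_z$. The triangle inequality gives $(x_z-d)^2\le y_z^2$. Therefore

$$\sum_z\omega_zx_z^2\le\sum_z\omega_z\big(y_z^2+2dx_z-d^2\big)\le\sum_z\omega_z\big(y_z^2+2dy_z-d^2\big)\le2\sum_z\omega_zy_z^2,$$

where the last step is $(y_z-d)^2\ge0$. Summing over $j$ proves the theorem. $\square$
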